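\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}

\title{The query complexity of weakly coupled non-convex\\ multiplayer games with Gaussian interactions}
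\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$-player games with scalar strategies in which each non-convex cost depends on the opponents through an independent Gaussian random field with nonzero constant and linear parts. The best response consists of finitely many separated Lipschitz branches, and the coupling is weak enough that every choice of branches gives a contraction. With one branch, the consensus-based algorithm of Chenchene, Huang and Qiu reaches any fixed accuracy with $O(M)$ cost evaluations. With two or more branches, pure $\eps$-Nash equilibria still exist with high probability for every $\eps>0$, but they become hard to find. If the fields have a component of degree $p$, then for some $\eps>0$, depending on $p$ but not on $M$, every algorithm needs $\Omega(M^{p+1})$ queries to reach average regret $\eps$. For polynomial fields of degree $p$ this is optimal, since it is the cost of reading the whole game. For non-polynomial fields, no polynomial number of queries yields vanishing regret. The bound is unconditional and allows adaptivity, randomization, derivatives and unlimited computation.
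\end{abstract}
{\small{\bf Keywords:} Non-convex games, Nash equilibrium, consensus-based optimization, average-case query complexity, overlap gap property.}

\section{Introduction}

Games with many players and non-convex costs arise in economics, in resource allocation and in multi-agent learning. When the strategies are low-dimensional, a single player can deal with non-convexity by global search. It is natural to hope that the whole game is then also tractable, at least if the players interact weakly and the instance is not chosen by an adversary. This paper shows that the hope fails for a natural class of random games, and identifies the property responsible.

We consider players $m\in[M]:=\{1,\dots,M\}$ with strategies $x_m\in\R$ and costs $\mc E_m(x_m;\bx_{-m})$, where $\bx_{-m}$ collects the strategies of the opponents. All equilibria below are pure and global.

\begin{definition}
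The regret of player $m$ at $\bx\in\R^M$ is $\mc E_m(x_m;\bx_{-m})-\inf_{y\in\R}\mc E_m(y;\bx_{-m})$. The profile $\bx$ is a Nash equilibrium (NE) if all regrets vanish, an $\eps$-NE if all regrets are at most $\eps$, and a weak $\eps$-NE if their average is at most $\eps$.
\end{definition}

Chenchene, Huang and Qiu \cite{CHQ} proposed a zeroth-order method for this problem, built on consensus-based optimization (CBO) \cite{PTTM,FKR}. Player $m$ carries $N$ particles, which evolve by
\begin{equation}\label{cbo}
X^{m,i}_{k+1}=X^{m,i}_k-\lambda\,dt\,(X^{m,i}_k-c^m_k)+\sigma\sqrt{dt}\,(X^{m,i}_k-c^m_k)Z^{m,i}_k .
\end{equation}
Here the $Z_k^{m,i}$ are independent standard Gaussians. The consensus point $c^m_k$ is the average of the $X^{m,i}_k$, $i\in[N]$, with weights proportional to $\exp(-\alpha\mc E_m(X^{m,i}_k;\bM_k^{-m}))$, and $\bM_k$ is the vector of the means of the $M$ swarms. Convergence in mean-field law is proved in \cite{CHQ}, and the mean-field limit is justified in \cite{HW}. The convergence theorem assumes Lipschitz best responses, with a constant so small that the joint best response is a contraction. This excludes the characteristic effect of non-convexity, namely that the global minimizer jumps from one well to another. On the basis of their experiments, the authors of \cite{CHQ} suggest that the Lipschitz assumption might be relaxed or dropped. We determine what it costs to drop it when $M$ is large, for CBO and for every other method.

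Two kinds of obstruction are known. The first consists of worst-case query lower bounds for fixed points and equilibria \cite{HPV,Bab}. The closest to our setting is due to Goldberg and Katzman \cite{GK} and concerns games with small individual influences \cite{AS}. These bounds apply to all algorithms, but the hard games are specially constructed. The second kind concerns typical instances and restricts the algorithm. Particular learning rules behave chaotically in large random games \cite{GF,GBB,CG}, which are described in \cite{GBB} as unlearnable. In related random optimization problems, the overlap gap property excludes stable and low-degree algorithms \cite{Gam,HS}. Unrestricted query bounds on typical instances are known for problems of linear algebra \cite{SER,BHSW}, at the scale of reading one matrix. Our result holds for typical games and all algorithms, and it reaches every polynomial scale.

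The games are defined as follows. Let $\Omega:=[-1,1]^M$, let $\gamma_0=1$ and $\gamma_p\ge0$, and let $G=(G_{m,j_1\dots j_p})$, with $p\geq0$ and $m,j_i\in[M]$, be an array of independent standard Gaussians. Its \emph{field} $H:\Omega\to\R^M$ is
\begin{equation}\label{field}
H_m(\bx):=\sum_{p\ge0}\frac{\gamma_p}{M^{p/2}}\sum_{j_1,\dots,j_p}G_{m,j_1\dots j_p}\,x_{j_1}\cdots x_{j_p}=G_m\cdot\Lambda(\bx),
\end{equation}
where $\Lambda(\bx):=(\gamma_pM^{-p/2}\bx^{\otimes p})_{p\ge0}$ lies in $\mc H:=\ell^2(\bigcup_{p\geq0}[M]^p)$. Write $[\bx]$ for the projection of $\bx\in\R^M$ onto $\Omega$, and $\bx^{(m)}$ for $\bx$ with its $m$-th entry replaced by $0$. Given a function $F:\R^2\to\R$, the costs are
\begin{equation}\label{game}
\mc E_m(x_m;\bx_{-m}):=F(x_m,h_m(\bx)),\qquad h_m(\bx):=H_m([\bx]^{(m)}).
\end{equation}
The term $p=0$ is a private preference, $p=1$ gives pairwise interactions as in \cite{GBB}, and the other terms describe joint effects of several opponents.

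\begin{definition}
A query is a pair $(m,e)\in[M]\times\mc H$, and its answer is the real number $G_m\cdot e$. An algorithm knows $F$ and $(\gamma_p)$. It chooses each query, and finally an output in $\R^M$, as a measurable function of the earlier answers and of an independent random seed.
\end{definition}

One query can reveal $h_m(\bx)$, and with it the entire function $\mc E_m(\cdot\,;\bx_{-m})$ and its global minimizers. It can instead reveal a partial derivative of $H_m$, or a single coefficient. Lower bounds in this model therefore apply to methods based on cost evaluations, best responses or gradients.

Our main objective is a dichotomy for weakly coupled games whose best response has $J$ separated Lipschitz branches (Assumptions \ref{A1}--\ref{A4}). If $J=1$, the scheme \eqref{cbo} succeeds with $O(M)$ cost evaluations, whatever the degree of the fields. If $J\ge2$ and $\gamma_p>0$, there are $\eps_0,c>0$ such that, for large $M$, every algorithm with at most $cM^{p+1}$ queries satisfies
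\[
\PP(\text{the output is a weak $\eps_0$-NE})\le e^{-cM}.
\]
This holds although $\eps$-NE exist with high probability for every $\eps>0$. Thus a single jump makes finding an equilibrium as expensive, up to a constant, as reading all interactions of degree $p$.

Section \ref{sec2} contains the lower bound. We show that equilibria are isolated (Proposition \ref{isol}), that a little unobserved noise destroys them (Proposition \ref{frag}), and that the queries predict the field in only a few regions (Proposition \ref{cover}). These facts combine into the main result, Theorem \ref{main}. Section \ref{sec3} proves existence of equilibria and convergence of CBO for $J=1$. Section \ref{sec4} gives examples, including a version of the test problem of \cite{CHQ}.

\section{Query lower bound}\label{sec2}

Set $\mc R(x,h):=F(x,h)-\inf_yF(y,h)$, so that the regret of player $m$ is $\mc R(x_m,h_m(\bx))$.

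\paragraph{Assumptions.} Throughout the paper, $F$ and $(\gamma_p)$ are independent of $M$ and satisfy:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $F$ is bounded and uniformly continuous.
\item\label{A2} Points $\tau_1<\dots<\tau_{J-1}$ divide $\R$ into $J\geq1$ closed intervals $I_1,\dots,I_J$. There are $L$-Lipschitz maps $\varphi_a:\R\to[-1,1]$, $a\in[J]$, such that $\mc R(\varphi_a(h),h)=0$ for $h\in I_a$. The ranges of different $\varphi_a$ are at distance at least $\Delta>0$.
\item\label{A3} With $D(x,h):=\min_a\{|x-\varphi_a(h)|+\dist(h,I_a)\}$, we have $\inf\{\mc R(x,h):D(x,h)\ge t\}>0$ for every $t>0$.
\item\label{A4} $\gamma_1>0$, $\Gamma:=\sum_{p\ge1}2p(p+1)\gamma_p<\infty$, and $L\Gamma\le1/50$.
\end{enumerate}

\begin{rmk}
Assumptions \ref{A1} and \ref{A3} correspond to the boundedness, continuity and inverse continuity conditions of \cite{CHQ}, and \ref{A4} plays the role of their weak coupling condition. For $J=1$, \ref{A2} says that the best response is bounded and Lipschitz. For $J\ge2$ it allows finitely many jumps between distinct wells. The coupling strength $\Gamma$ may be arbitrarily small.
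\end{rmk}

On $\R^M$ we use $\langle\bx,\by\rangle:=M^{-1}\sum_mx_my_m$ and its norm $\|\cdot\|$, while $|\cdot|$ is an unnormalized Euclidean norm. With $\xi(t):=\sum_p\gamma_p^2t^p$, we have on $\Omega$
\begin{equation}\label{feat}
\Lambda(\bx)\cdot\Lambda(\by)=\xi(\langle\bx,\by\rangle),\qquad
\gamma_1\|\bx-\by\|\le|\Lambda(\bx)-\Lambda(\by)|\le\Gamma\|\bx-\by\| .
\end{equation}
Constants may depend on $F$ and $(\gamma_p)$, but never on $M$, which is taken large after they are fixed. An event is \emph{rare} if its probability is at most $e^{-cM}$ for some $c>0$ and all large $M$.

We use two standard Gaussian facts. The first is concentration \cite{Mau,Bog}. If $A$ is a measurable set of arrays and $A_t:=\{G'+W:G'\in A,\ \sum_m|W_m|^2\le t^2\}$, then
\begin{equation}\label{conc}
\PP(G\in A)\,\PP(G\notin A_t)\le e^{-t^2/4}.
\end{equation}
The second is conditioning, applied one query at a time as in \cite{Bol}. After a fixed number of adaptive queries, let $V_m\subset\mc H$ be the span of those addressed to player $m$, and let $Q_m$ project onto $V_m^\perp$. Given the queries and answers,
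\begin{equation}\label{post}
G\ \text{ has the law of }\ \widehat G+Q\widetilde G,\qquad Q\widetilde G:=(Q_m\widetilde G_m)_{m\in[M]},
\end{equation}
where $\widehat G_m\in V_m$ is known and $\widetilde G$ is a standard Gaussian array.

The next lemma is proved in the Appendix. Formula \eqref{field} also defines the field of any other array. In particular, $h|_\Omega$ is the field of the array $G^\circ$ obtained from $G$ by setting to zero the entries with $m\in\{j_1,\dots,j_p\}$.

\begin{lem}\label{reg}
There is a set of arrays, called regular, which is stable under replacing a row by zero and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The field of a regular array is $\Gamma$-Lipschitz and has norm at most $B:=2+\Gamma$ on $\Omega$.
\item Each of $G$, $G^\circ$ and $Q\widetilde G$, for any fixed finite-dimensional $V_m$, is regular with probability at least $1-2e^{-M/2}$.
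\item For each $t>0$, the event $\sup_\Omega\|h-H\|>t$ is rare.
\end{enumerate}
\end{lem}

A \emph{pattern} is a choice of branches $\ba\in[J]^M$. Let $d_H(\ba,\ba')$ be the fraction of players at which two patterns differ. A $d_H$-ball of radius $\delta\leq1$ has at most $e^{MS(\delta)}$ elements, where $S(\delta):=\delta\log(eJ/\delta)$ and $S(0):=0$.

Let $H:\Omega\to\R^M$ be any $2\Gamma$-Lipschitz map. By \ref{A4}, the map $\bx\mapsto\varphi_{\ba}(H(\bx)):=(\varphi_{a_m}(H_m(\bx)))_m$ is a $\frac1{25}$-contraction of $\Omega$. We denote its fixed point by $\bx(\ba,H)$ and put
\[
\bu(\ba,H):=H(\bx(\ba,H)),\qquad \Phi(\ba,H):=\dist(\bu(\ba,H),I_{\ba}),\qquad I_{\ba}:=\prod_mI_{a_m}.
\]
Thus $\Phi$ measures how far the prescribed branches are from being the optimal ones. If $H'$ is another such map and $\boldsymbol e:=(H'-H)(\bx(\ba,H))$, then
\begin{equation}\label{stab}
\|\bu(\ba,H')-\bu(\ba,H)-\boldsymbol e\|\le\tfrac1{24}\|\boldsymbol e\|,\qquad
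\|\bx(\ba,H')-\bx(\ba,H)\|\le\tfrac{25}{24}L\|\boldsymbol e\| .
\end{equation}
Indeed, in short notation, $\|\bx'-\bx\|\le L\|\bu'-\bu\|$, and $\bu'-\bu-\boldsymbol e=H'(\bx')-H'(\bx)$ has norm at most $\|\bu'-\bu\|/25$. The separation of the wells also gives
\begin{equation}\label{ham}
\Delta^2d_H(\ba,\ba')\le\|\bx(\ba,H)-\bx(\ba',H')\|^2 .
\end{equation}
The following reduction to patterns is proved in the Appendix as well.

\begin{lem}\label{pattern}
For every $\eps>0$ there is $\eps_0>0$ such that, outside a rare event, $G$ is regular and every weak $\eps_0$-NE $\bx$ admits a pattern $\ba$ with $\Phi(\ba,H)\le\eps$ and $\|[\bx]-\bx(\ba,H)\|\le\eps$.
\end{lem}

In the rest of this section $J\ge2$ and $\tau:=\tau_1$. The idea of the proof is to stop the algorithm when it has learned about a region for a small fraction of the players, and then to resample the unobserved part of the game by a small amount $\beta$. An equilibrium can persist in that region only by changing its pattern in an $O(\beta^{4/3})$ fraction of the players. Each such pattern persists with probability at most $\exp(-c\beta^{5/4}M)$. Since $5/4<4/3$, the region is exponentially unlikely to contain an equilibrium. The algorithm cannot learn about enough regions to compensate.

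\subsection{Isolation of equilibria}

We measure the presence of nearly indifferent players by the $1$-Lipschitz function
\[
T_b(\bu):=\big\|\big((b-|u_m-\tau|)_+\big)_{m}\big\| ,\qquad b>0.
\]
Part (ii) below rests on the comparison of $\sqrt\delta$ with $\delta\log(1/\delta)$ that also explains frozen solutions of the binary perceptron \cite{PX,ALS}.

\begin{proposition}\label{isol}
There are $c_1,c_2,\delta_0>0$ with the following property. For all $b\in(0,1]$ and $\delta_1\in(0,\delta_0]$ there is $\eps>0$ such that, outside a rare event, $G$ is regular and every pattern $\ba$ with $\Phi(\ba,H)\le\eps$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item $T_b(\bu(\ba,H))\ge c_1b^{3/2}$;
\item $\Phi(\ba',H)\ge c_2\,d_H(\ba,\ba')^{3/4}$ for every $\ba'$ with $d_H(\ba,\ba')\in[\delta_1,\delta_0]$.
\end{enumerate}
\end{proposition}

\begin{proof}
We will choose $\eta>0$, then $\eps>0$, and then an integer $K\ge1$ with $\Gamma25^{-K}\le\eps$. Put $n:=2K+2$. Factors $O(1)$ may depend on all these parameters. The constants $c,C$ depend only on $F$ and $(\gamma_p)$.

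\textbf{Step 1: Gaussian coordinates.} Fix patterns $\ba,\ba'$. Let $\bx^0=0$ and $\bx^{k+1}=\varphi_{\ba}(H(\bx^k))$, and define $\bx'^k$ in the same way from $\ba'$. Apply Gram--Schmidt to $\Lambda(\bx^0),\dots,\Lambda(\bx^K),\Lambda(\bx'^0),\dots,\Lambda(\bx'^K)$, inserting a new orthogonal unit vector whenever a linear dependence occurs. This gives orthonormal vectors $e_1=\Lambda(0),e_2,\dots,e_n$. Each $e_j$ is a function of the numbers $G_m\cdot e_i$ with $i<j$. By \eqref{post}, the $M\times n$ matrix $z^{\ba,\ba'}:=(G_m\cdot e_j)$ has independent standard Gaussian entries. Moreover,
\[
H(\bx^K)=z^{\ba,\ba'}w,\qquad H(\bx'^K)=z^{\ba,\ba'}w',\qquad w,w'\in\mc W:=\{w\in\R^n:w_1=1,\ |w|^2\le\xi(1)\},
\]
where $w,w'$ are random. By \eqref{feat} and \ref{A2}, $|w-w'|\ge\gamma_1\Delta\, d_H(\ba,\ba')^{1/2}$. If $G$ is regular, then $H(\bx^K)$ and $H(\bx'^K)$ are within $\eps$ of $\bu(\ba,H)$ and $\bu(\ba',H)$.

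\textbf{Step 2: Counting patterns.} Fix a finite $\eps$-net of $\mc W$. Call an $M\times n$ matrix $z$ \emph{tame} if $\|zw\|\le C|w|$ for all $w\in\R^n$ and if, for each net point $w$, at most $\eta M$ entries of $zw$ lie within $\sqrt\eps$ of $\{\tau_1,\dots,\tau_{J-1}\}$. For a Gaussian matrix and a suitable $C=C(J)$, the first condition fails with probability at most $J^{-3M}$. Since $|w|\geq1$, the second fails at a given net point with probability at most $2^M(2J\sqrt\eps)^{\eta M}$. This is at most $J^{-3M}$ when $\eps$ is small in terms of $\eta$.

Let $\mc L(z)$ be the set of patterns $\ba$ with $\dist(zw,I_{\ba})\le2\eps$ for some $w\in\mc W$. If $z$ is tame and $\ba\in\mc L(z)$, then $\dist(zw,I_{\ba})\le(2+C)\eps$ at some net point $w$. Hence $\ba$ differs from a fixed pattern of intervals containing $zw$ in at most a fraction $\eta+(2+C)^2\eps\le2\eta$ of the players. It follows that $|\mc L(z)|\le O(1)e^{MS(2\eta)}$.

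If $G$ is regular and $\Phi(\ba,H)\le\eps$, then $\ba\in\mc L(z^{\ba,\ba'})$. All the matrices $z^{\ba,\ba'}$ have the law of one Gaussian matrix $z$. Summing over pairs of patterns therefore gives, for any $\delta$ and any measurable set $\mc B$ of matrices,
\begin{multline}\label{count}
\PP\big(G\text{ regular},\ \exists\,\ba,\ba':\ d_H(\ba,\ba')=\delta,\ \Phi(\ba,H)\le\eps,\ z^{\ba,\ba'}\in\mc B\big)\\
\le O(1)J^{-M}+O(1)\,e^{M(S(2\eta)+S(\delta))}\,\PP(z\in\mc B,\ z\text{ tame}).
\end{multline}

\textbf{Step 3: Proof of (i).} For fixed $w\in\mc W$, the entries of $zw$ are independent, and each lies within $b/2$ of $\tau$ with probability at least $cb$. By Chernoff's bound, $T_b(zw)\ge3c_1b^{3/2}$ except with probability $e^{-cbM/8}$, where $c_1$ depends only on $c$. Let $\mc B$ be the set of $z$ with $T_b(zw)<2c_1b^{3/2}$ for some $w\in\mc W$. A net of mesh $c_1b^{3/2}/C$ shows that $\PP(z\in\mc B,\ z\text{ tame})\le O(1)e^{-cbM/8}$. Now \eqref{count} with $\delta=0$ proves (i), provided that $S(2\eta)\le cb/16$ and $\eps\le c_1b^{3/2}$.

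\textbf{Step 4: Proof of (ii).} Let $\delta\in[\delta_1,\delta_0]$ and $\rho:=\gamma_1\Delta\sqrt\delta/8$, with $\delta_0$ so small that $\rho\le1$. Put $\chi(s,s'):=\min\{\rho,|s-\tau|,|s'-\tau|\}$ if $s$ and $s'$ are on opposite sides of $\tau$, and $\chi(s,s'):=0$ otherwise. The function $\Xi(\bu,\bu'):=\|(\chi(u_m,u'_m))_m\|$ is $1$-Lipschitz in each argument. Every $I_a$ lies on one side of $\tau$, so $\chi(s,s')\le\dist(s,I_a)+\dist(s',I_a)$. Consequently, if $d_H(\ba,\ba')=\delta$,
\begin{equation}\label{cross}
\Xi(\bu(\ba,H),\bu(\ba',H))\le\Phi(\ba,H)+\Phi(\ba',H)+\rho\sqrt\delta .
\end{equation}

Fix $w,w'\in\mc W$ with $|w-w'|\ge8\rho$. The $m$-th entries of $zw$ and $zw'$ are $z_{m1}+Y$ and $z_{m1}+Y'$, where $(Y,Y')$ is a centered Gaussian pair independent of $z_{m1}$. With probability at least $1/2$ we have both $|Y-Y'|\ge4\rho$ and $|Y+Y'|\le8\sqrt{\xi(1)}$. Given such $Y,Y'$, the midpoint of the two entries is within $\rho$ of $\tau$ with probability at least $c\rho$, and then $\chi=\rho$. We apply Chernoff's bound and a net of the set of such pairs $(w,w')$, as in Step 3. This gives $c_2,c'>0$, depending only on $F$ and $(\gamma_p)$, such that
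\[
\mc B:=\{z:\ \Xi(zw,zw')<2c_2\delta^{3/4}\text{ for some }w,w'\in\mc W\text{ with }|w-w'|\ge8\rho\}
\]
satisfies $\PP(z\in\mc B,\ z\text{ tame})\le O(1)e^{-c'\sqrt\delta M}$, uniformly in $\delta\in[\delta_1,\delta_0]$.

Choose $\delta_0$ so that $S(\delta)\le c'\sqrt\delta/3$ and $\rho\sqrt\delta\le c_2\delta^{3/4}/2$ for all $\delta\le\delta_0$. Require also $S(2\eta)\le c'\sqrt{\delta_1}/3$ and $3\eps\le c_2\delta_1^{3/4}/2$. Then the union of the events in \eqref{count} over the at most $M$ relevant values of $\delta$ is rare. Outside it, Step 1 and \eqref{cross} give $\Phi(\ba',H)\ge2c_2\delta^{3/4}-3\eps-\rho\sqrt\delta\ge c_2\delta^{3/4}$.
\end{proof}

\subsection{Fragility under unobserved noise}

Fix $r>0$, $v\in(0,1]$ and finite-dimensional subspaces $V_m\subset\mc H$, with $Q_m$ as in \eqref{post}. For a subspace $V$ let
\[
\mc P(V):=\{\bx\in\Omega:\dist(\Lambda(\bx),V)^2<v\}.
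\]
Thus $\mc P(V_m)$ is the set of profiles at which $H_m$ has conditional variance less than $v$. We call player $m$ \emph{explored at} $\by\in\Omega$ if some $\bx\in\mc P(V_m)$ satisfies $\|\bx-\by\|\le r$.

\begin{proposition}\label{frag}
There are $c_3,c_4>0$, depending only on $c_1$ and $\xi(1)$, with the following property. Let $\beta\in(0,1/2]$ satisfy $6LB\beta\le r$, and set $b:=\beta\sqrt v$ and $\theta:=c_1^2b/8$. Let $U$ be the set of $\by\in\Omega$ at which at most $\theta M$ players are explored. Let $H^0:\Omega\to\R^M$ be deterministic and $\frac32\Gamma$-Lipschitz, and let $H':=H^0+\beta\widetilde H$, where $\widetilde H$ is the field of $Q\widetilde G$. Then, for every pattern $\ba$, the event $A$ that $Q\widetilde G$ is regular and
\[
\dist(\bx(\ba,H'),U)<r/2,\qquad\Phi(\ba,H')\le c_3b^{13/8},\qquad T_b(\bu(\ba,H'))\ge c_1b^{3/2}
\]
has probability at most $\exp(-c_4v^{13/8}\beta^{5/4}M)$. This holds for large $M$, uniformly in $(V_m)$, $H^0$ and $\ba$.
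\end{proposition}

\begin{proof}
Let $\mc G$ be the event that $Q\widetilde G$ is regular. On $\mc G$ the map $H'$ is $2\Gamma$-Lipschitz, and we write $\bu:=\bu(\ba,H')$. We may assume that $A$ is not empty. Any two maps of the form $H^0+\beta\widetilde H$, with $\widetilde H$ the field of a regular array, differ by at most $2B\beta$. By \eqref{stab}, their fixed points differ by at most $3LB\beta\le r/2$. All these fixed points are therefore within $r$ of one deterministic point $\by\in U$.

\textbf{Step 1: One player.} Define
\[
p_m:=\PP(\mc G,\ |u_m-\tau|<b),\qquad q_m:=\PP(\mc G,\ \dist(u_m,I_{a_m})\ge b).
\]
We claim that, for an absolute constant $c_0>0$ and every $m$ not explored at $\by$,
\begin{equation}\label{cav}
q_m\ge c_0\,p_m^{5/4}-\PP(\mc G^c).
\end{equation}
By symmetry, assume $I_{a_m}\subset(-\infty,\tau]$. Let $\mc G_m\supset\mc G$ be the event that $Q\widetilde G$ is regular after row $m$ is set to zero. Let $H^*$ be $H'$ with the noise in row $m$ removed. On $\mc G_m$, put $\bx^*:=\bx(\ba,H^*)$ and $\bu^*:=\bu(\ba,H^*)$. None of these objects depends on $\widetilde G_m$.

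Since $\|\bx^*-\by\|\le r$, we have $s:=\beta|Q_m\Lambda(\bx^*)|\ge b$. Write $\beta\widetilde H_m(\bx^*)=sZ$, so that $Z$ is standard Gaussian given the other rows. The maps $H'$ and $H^*$ differ only in coordinate $m$. Hence \eqref{stab} gives
\[
|u_m-u_m^*-sZ|\le\tfrac1{24}s|Z|\qquad\text{on }\mc G .
\]
Put $\omega:=\frac{24}{25}(\tau-b-u^*_m)_+/s$. On $\mc G$, the inequality $|u_m-\tau|<b$ forces $|Z|\ge\omega$. On the other hand, $Z\ge1.1\,\omega+2.1$ forces
\[
u_m\ge u_m^*+(\tau-b-u_m^*)_++2s\ge\tau+b .
\]
Because $1.1^2<5/4$, there is $c_0>0$ with $\PP(Z\ge1.1\,t+2.1)\ge c_0\PP(|Z|\ge t)^{5/4}$ for all $t\ge0$. We apply this with $t=\omega$, integrate over $\mc G_m$ and use Jensen's inequality. This proves \eqref{cav}.

\textbf{Step 2: Concentration.} Choose $c_3\le c_1/2$ with $8c_3^2\le c_0(c_1^2/8)^{5/4}$. Put
\[
\zeta:=c_3b^{13/8},\qquad t:=\frac{\zeta\sqrt M}{2\beta\sqrt{\xi(1)}} .
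\]
Suppose that $\PP(A)>e^{-t^2/8}$. By \eqref{conc}, $A_t\cap\mc G$ has probability $1-o(1)$. A shift of $\widetilde G$ of length at most $t$ changes $H'$ by at most $\zeta/2$. By \eqref{stab}, on $A_t\cap\mc G$ we thus have $T_b(\bu)\ge c_1b^{3/2}/2$ and $\Phi(\ba,H')\le2\zeta$.

The first bound shows that $|u_m-\tau|<b$ for at least $c_1^2bM/4$ players. At most $\theta M$ of them are explored at $\by$. The second shows that $\dist(u_m,I_{a_m})\ge b$ for at most $4\zeta^2M/b^2$ players. Therefore
\[
\frac1M\sum_{m\text{ not explored at }\by}p_m\ge\frac{c_1^2b}8-o(1),\qquad\frac1M\sum_mq_m\le4c_3^2b^{5/4}+o(1).
\]
But \eqref{cav} and Jensen's inequality turn the first estimate into $M^{-1}\sum_mq_m\ge8c_3^2b^{5/4}-o(1)$, a contradiction. Hence $\PP(A)\le e^{-t^2/8}$, which is the claim with $c_4=c_3^2/(32\xi(1))$.
\end{proof}

\subsection{The set of predictable profiles}

The next statement is deterministic. It is important that $v$ does not depend on $\eta$. The passage to a densest ball in the proof is similar in spirit to the treatment of dense clusters in \cite{AR}.

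\begin{proposition}\label{cover}
Let $p\ge1$, $\gamma_p>0$ and $r>0$. Put $v_0:=\frac14(r/4)^{2p}$ and $v:=\min\{1,\gamma_p^2v_0\}$. For every $\eta>0$ there is $c_5>0$ such that, for large $M$ and every subspace $V\subset\mc H$ with $\dim V\le c_5M^p$, the set $\mc P(V)$ is covered by at most $e^{\eta M}$ closed balls of radius $r$.
\end{proposition}

\begin{proof}
If there is no such cover, then $\mc P(V)$ contains a finite set of more than $e^{\eta M}$ points at mutual distances greater than $r$. Put $\mu:=\eta M/2$. Among the nonempty subsets of this set, choose $A$ maximizing $\log|A|-\mu\rad(A)^2$, where $\rad$ is the radius of the smallest enclosing ball. Let $\bc$ be the center of that ball. Since $\rad(\Omega)\le1$, we have $|A|\ge e^{\eta M/2}$.

Let $\|\bu\|=1$ and $t>0$. The points of $A$ with $\langle\bx-\bc,\bu\rangle\ge t$ satisfy $\|\bx-\bc-t\bu\|^2\le\rad(A)^2-t^2$. By maximality, they form at most a fraction $e^{-\mu t^2}$ of $A$. Hence a uniformly random $\bx\in A$ satisfies
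\begin{equation}\label{subg}
\PP(|\langle\bx-\bc,\bu\rangle|\ge t)\le2e^{-\mu t^2},\qquad\EE\langle\bx-\bc,\bu\rangle^{2p}\le2\,p!\,\mu^{-p}.
\end{equation}
Let $\Pi$ project onto $\bc^\perp$. At most one point of $A$ lies within $r/2$ of $\bc$. Together with \eqref{subg} in the direction of $\bc$, this shows that $\|\Pi\bx\|\ge r/4$ with probability at least $1/2$. The random tensor $\psi:=M^{-p/2}(\Pi\bx)^{\otimes p}$ therefore has $\EE|\psi|^2\ge2v_0$.

The tensor $\psi$ is the image of $\Lambda(\bx)$ under a fixed linear map of norm at most $1/\gamma_p$. Let $P$ project onto the image of $V$ under this map. Since $\bx\in\mc P(V)$, we have $|\psi-P\psi|^2\le v_0$. With $\bx'$ an independent copy of $\bx$, the Cauchy--Schwarz inequality for the Hilbert--Schmidt product gives
\[
v_0^2\le\big(\EE|P\psi|^2\big)^2=\big(\operatorname{tr}(P\,\EE[\psi\psi^{\top}])\big)^2\le\dim V\cdot\EE\langle\Pi\bx,\Pi\bx'\rangle^{2p}\le\dim V\cdot2\,p!\,\mu^{-p}.
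\]
The last step uses \eqref{subg}, the identity $\langle\Pi\bx,\Pi\bx'\rangle=\langle\bx-\bc,\Pi\bx'\rangle$ and $\|\Pi\bx'\|\le1$. This is impossible if $c_5<v_0^2(\eta/2)^p/(2\,p!)$.
\end{proof}

\subsection{Lower bound for all algorithms}

We can now prove the main result.

\begin{thm}\label{main}
Assume \ref{A1}--\ref{A4} with $J\ge2$, and let $p\ge1$ satisfy $\gamma_p>0$. There are $\eps_0,c>0$ and $M_0$, depending only on $F$, $(\gamma_j)$ and $p$, such that the following holds for $M\geq M_0$. Every algorithm making at most $cM^{p+1}$ queries outputs a weak $\eps_0$-NE of the game \eqref{game} with probability at most $e^{-cM}$. The probability is taken over the game and the seed.
\end{thm}

\begin{rmk}
In one iteration of \eqref{cbo}, all particles of a player face the same opponents, so the iteration uses $M$ queries. CBO therefore needs $\Omega(M^p)$ iterations for every choice of $N,\alpha,\lambda,\sigma$ and $dt$, even if these depend on $M$. The theorem concerns large $M$ and does not exclude eventual convergence in a fixed game.
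\end{rmk}

\begin{proof}
\textbf{Step 1: Constants.} Take $c_1,c_2,\delta_0$ from Proposition \ref{isol}, where we may assume $c_1\leq1$. Put $r:=\Delta\sqrt{\delta_0}/6$ and take $v$ from Proposition \ref{cover}. For $\beta>0$ set
\[
\delta_1:=\big((3B+2)\beta/c_2\big)^{4/3},\qquad\kappa:=\tfrac12c_4v^{13/8}\beta^{5/4}.
\]
Since $S(\delta_1)=O(\beta^{4/3}\log(1/\beta))$, we can fix $\beta\le1/2$ so small that $6LB\beta\le r$, $\delta_1\le\delta_0$ and $S(\delta_1)\le\kappa\le1/2$. Let $b$ and $\theta$ be as in Proposition \ref{frag}. Take $\eps$ from Proposition \ref{isol} for these $b$ and $\delta_1$, and decrease it so that $\eps<\min\{\beta,r/2,c_3b^{13/8}\}$. Finally, take $\eps_0$ from Lemma \ref{pattern}, and $c_5$ from Proposition \ref{cover} with $\eta:=\kappa/2$.

\textbf{Step 2: One region.} By conditioning on the seed, we may assume that the algorithm is deterministic. Fix a time and condition on the answers received up to that time. This determines $\widehat G$, $(V_m)$ and the set $U$ of Proposition \ref{frag}. Let $\mc O$ be a closed ball of radius $3r$, also determined by these answers. Let $E$ be the set of arrays $G$, with field $H$, such that:
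\begin{itemize}
\item $G$ and $G-\widehat G$ are regular, and the conclusion of Proposition \ref{isol} holds for $H$;
\item some pattern $\ba$ satisfies $\Phi(\ba,H)\le\eps$, $\bx(\ba,H)\in\mc O$ and $\dist(\bx(\ba,H),U)<r/2$.
\end{itemize}
Writing $\PP_*$ for the conditional probability, we claim that
\begin{equation}\label{region}
\PP_*(G\in E)\le3e^{-\kappa M}.
\end{equation}

Let $\widetilde G$ be an independent standard Gaussian array, and let $H'$ be the field of
\[
G':=\widehat G+\sqrt{1-\beta^2}\,(G-\widehat G)+\beta Q\widetilde G .
\]
By \eqref{post}, under $\PP_*$ the arrays $G$ and $G'$ are Gaussian copies with correlation $\sqrt{1-\beta^2}\geq0$. Such a pair can be represented as independent and identically distributed given a common Gaussian component. Jensen's inequality then gives $\PP_*(G\in E)^2\le\PP_*(G\in E,\,G'\in E)$. It is therefore enough to show that $\PP_*(G'\in E\mid G)\le3e^{-\kappa M}$ for $G\in E$.

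Fix $G\in E$ and a corresponding pattern $\ba$. Suppose that $Q\widetilde G$ is regular and that $G'\in E$, with pattern $\ba'$. Both fixed points lie in $\mc O$, so \eqref{ham} gives $d_H(\ba,\ba')\le(6r/\Delta)^2=\delta_0$. Since $1-\sqrt{1-\beta^2}\le\beta$, we have $\sup_\Omega\|H'-H\|\le2B\beta$. By \eqref{stab},
\[
\Phi(\ba',H)\le\eps+3B\beta<c_2\delta_1^{3/4}.
\]
Part (ii) of Proposition \ref{isol} for $H$ now forces $d_H(\ba,\ba')<\delta_1$. Part (i) for $H'$ gives $T_b(\bu(\ba',H'))\ge c_1b^{3/2}$.

Hence the event of Proposition \ref{frag} occurs for $\ba'$. Here $H^0$ is the field of $G-(1-\sqrt{1-\beta^2})(G-\widehat G)$, which is fixed and $\frac32\Gamma$-Lipschitz. Summing over the patterns within $\delta_1$ of $\ba$, we obtain
\[
\PP_*(G'\in E\mid G)\le2e^{-M/2}+e^{MS(\delta_1)}e^{-2\kappa M}\le3e^{-\kappa M}.
\]
This proves \eqref{region}.

\textbf{Step 3: All regions.} Let $\bx$ be the output and $\by:=[\bx]$. Append the $M$ queries $(m,\Lambda(\by))$, $m\in[M]$. For large $M$ the total number of queries is at most $T:=2cM^{p+1}$. We take $c\le\theta c_5/4$.

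At each time, and for each $m$ with $\dim V_m\le c_5M^p$, cover $\mc P(V_m)$ as in Proposition \ref{cover} and enlarge the radii to $3r$. This gives at most $Me^{\kappa M/2}$ balls for each time, determined by the answers received so far. By \eqref{region}, the probability that $G\in E$ for some time and one of its balls is at most $3TMe^{-\kappa M/2}$. This event is rare. So are the exceptional events of Lemma \ref{pattern} and Proposition \ref{isol}, and the event that $G-\widehat G$ is irregular at some time.

Suppose that none of these events occurs and that $\bx$ is a weak $\eps_0$-NE. Let $\ba$ be the pattern from Lemma \ref{pattern}. Initially no player is explored at $\by$, because $|\Lambda|^2\ge1\ge v$. At the end all players are. Each query adds at most one explored player, so at some time there are exactly $\lfloor\theta M\rfloor$ of them.

At that time $\by\in U$. Moreover, one of the explored players $m$ has $\dim V_m\le T/\lfloor\theta M\rfloor\le c_5M^p$. The point $\by$ is within $r$ of $\mc P(V_m)$, and $\|\bx(\ba,H)-\by\|\le\eps<r/2$. Thus $\bx(\ba,H)$ lies in one of the balls attached to that time, and $G\in E$ for this ball. This is a contradiction. Success is therefore rare, with constants independent of the algorithm, and decreasing $c$ completes the proof.
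\end{proof}

\section{Existence and global convergence}\label{sec3}

\subsection{Existence of approximate equilibria}

Fixed point theorems do not give pure equilibria when $J\ge2$. The next result shows that Theorem \ref{main} is nevertheless not caused by an absence of solutions. Its first moment identity is the one behind the count of fixed points of asymmetric random networks \cite{GRY}.

\begin{thm}\label{exist}
Assume \ref{A1}--\ref{A4}. For every $\eps>0$, the game \eqref{game} has an $\eps$-NE with probability tending to one as $M\to\infty$.
\end{thm}

\begin{proof}
Round a best response towards zero on a fine grid $\mc X:=\eta\mathbb Z\cap[-1,1]$. This gives a measurable $f:\R\to\mc X$ with $\mc R(f(h),h)\le\eps/2$ for all $h$. For a standard Gaussian $Z$, the map $q\mapsto\EE f(\sqrt{\xi(q)}Z)^2$ is continuous from $[0,1]$ to itself, since $\xi\geq1$ there. Let $q$ be a fixed point. For each $\bx$, the variables
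\[
\overline H_m(\bx):=H_m(\bx)\sqrt{\xi(q)/\xi(\|\bx\|^2)}
\]
are independent with law $\mc N(0,\xi(q))$. Let $\mc Z$ count the $\bx\in\mc X^M$ such that:
\begin{enumerate}[label=(\alph*)]
\item $x_m=f(\overline H_m(\bx))$ for all $m$;
\item $|\|\bx\|^2-q|\le M^{-1/3}$ and $\max_m|\overline H_m(\bx)|\le\log M$;
\item $\max_m|H_m(\by)-H_m(\bx)|\le M^{-1/8}$ for every $\by\in\mc X^M$ that differs from $\bx$ in at most $M^{1/4}$ entries.
\end{enumerate}

The sum over $\bx$ of the probability of (a) and (b) is the probability that independent $\zeta_m\sim\mc N(0,\xi(q))$ satisfy $|M^{-1}\sum_mf(\zeta_m)^2-q|\le M^{-1/3}$ and $\max_m|\zeta_m|\le\log M$. It tends to one. Given $H(\bx)$ satisfying (b), each difference in (c) is Gaussian with mean $O(M^{-3/8}\log M)$ and variance $O(M^{-3/4})$, by \eqref{feat}. There are $\exp(O(M^{1/4}\log M))$ differences, and each is too large with probability at most $e^{-c\sqrt M}$. Hence $\EE\mc Z\to1$.

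For the second moment we keep only (a). The probability that (a) holds at both $\bx$ and $\bx'$ is $\prod_m\pi(x_m,x_m')$, where the probability distribution $\pi$ on $\mc X^2$ depends only on the Gram matrix of $\bx,\bx'$. For each Gram matrix these products sum to at most one, and there are $O(M^3)$ Gram matrices. Thus $\EE\mc Z^2=O(M^3)$, and $\PP(\mc Z>0)\ge cM^{-3}$.

By \eqref{conc}, with probability tending to one we can write $G=G'+W$, where $\mc Z(G')>0$ and $\sum_m|W_m|^2\le\log^2M$. Let $\bx$ be counted by $\mc Z(G')$, and let $H'$ be the field of $G'$. Set $y_m:=f(H_m(\bx))$ if $|W_m|>M^{-1/10}$, and $y_m:=x_m$ otherwise. At most $M^{1/5}\log^2M\le M^{1/4}-1$ entries are changed. By (c) and \eqref{feat}, uniformly in $m$,
\[
|h_m(\by)-H_m(\bx)|\le M^{-1/8}+2\Gamma M^{-3/8}\log M=o(1).
\]
If $|W_m|\le M^{-1/10}$, then (b) also gives $|H_m(\bx)-\overline H{}'_m(\bx)|=o(1)$. In both cases $y_m=f(s_m)$ for some $s_m$ with $|s_m-h_m(\by)|=o(1)$. Since $\mc R$ is uniformly continuous, all regrets at $\by$ are at most $\eps/2+o(1)$.
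\end{proof}

\begin{cor}\label{tight}
Assume \ref{A1}--\ref{A4} with $J\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $p$ is the largest index with $\gamma_p>0$. For every sufficiently small fixed $\eps>0$, the number of queries needed to find an $\eps$-NE, or a weak one, with probability at least $1/2$ is $\Theta(M^{p+1})$.
\item Suppose that infinitely many $\gamma_p$ are positive. For every $k$ and every sequence $\eps_M\to0$, an algorithm with $M^k$ queries finds a weak $\eps_M$-NE with exponentially small probability. For some such sequence, $\eps_M$-NE exist with probability tending to one.
\end{enumerate}
\end{cor}

\begin{proof}
The lower bounds follow from Theorem \ref{main}, applied in (ii) with some $p\ge k$. In (i), $O(M^{p+1})$ queries reveal the game, and an exhaustive search over the grid in the proof of Theorem \ref{exist} finds an $\eps$-NE. The last assertion follows from that theorem by a diagonal argument.
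\end{proof}

\subsection{Global convergence with one branch}

We finally show that the jump is the source of the difficulty. The proof combines a quantitative Laplace principle with a lower bound on the mass near the minimizer, as in \cite{FKR,CHQ}. It works directly with the particles, so that no constant depends on $M$.

\begin{thm}\label{conv}
Assume \ref{A1}--\ref{A4} with $J=1$. Let $0<\lambda\,dt\le1$ and $\sigma>0$, and start \eqref{cbo} from independent standard Gaussians. For every $\eps>0$ there are $K,N_0,\alpha_0$, independent of $M$, with the following property. With probability at least $1-2e^{-M/2}$, the game has a unique NE $\bx^*$, and for all $N\ge N_0$ and $\alpha\ge\alpha_0$ the profile $\bc_K:=(c^m_K)_m$ satisfies $\EE\|\bc_K-\bx^*\|^2\le\eps$ and has expected average regret at most $\eps$. The expectations are over the particles. The method uses $(K+1)NM$ cost evaluations.
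\end{thm}

\begin{proof}
Fix a game with $G^\circ$ regular, and write $\varphi:=\varphi_1$. By \ref{A3}, the best response is unique. The map $\bx\mapsto(\varphi(h_m(\bx)))_m$ is a $\frac1{50}$-contraction of $\R^M$, and its fixed point $\bx^*\in\Omega$ is the unique NE. Put $\nu:=\lambda\,dt$ and $s:=\sigma\sqrt{dt}$. We claim that, for fixed $k$ and as $\min\{N,\alpha\}\to\infty$,
\begin{equation}\label{track}
\EE|M^m_{k+1}-(1-\nu)M^m_k-\nu c^m_k|^2\to0,\qquad\EE|c^m_k-\varphi(h_m(\bM_k))|^2\to0,
\end{equation}
uniformly in $m$, $M$ and the game.

Fix $m$ and omit it from the notation. The quantity $Y_k:=\max_i|X_k^i|$ satisfies $|c_k|\le Y_k$ and $Y_{k+1}\le Y_k(1+2s\max_i|Z_k^i|)$. Hence $\EE Y_k^4=O((\log N)^{2k+2})$. The first expectation in \eqref{track} is at most $4s^2\EE Y_k^2/N$, which tends to zero.

For the second, fix $t\in(0,1/4)$. By \ref{A3}, there is $r_0>0$ with $\mc R(x,h)\ge r_0$ whenever $|x-\varphi(h)|\ge t$. Divide $[-3,3]$ into equal intervals of length less than one, so short that $\mc R(x,h)\le r_0/2$ whenever $x$ and $\varphi(h)$ lie in the same interval. Let $A_k$ be the event that every interval contains at least $\pi_kN$ particles and that $N^{-1}\sum_i|X^i_k|\le R_k$. We choose the constants $\pi_k,R_k>0$ inductively so that $\PP(A_k^c)=O(N^{-1/2})$ for large $\alpha$. For $k=0$ this follows from Chebyshev's inequality. On $A_k$,
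\[
|c_k-\varphi(h(\bM_k))|\le t+\pi_k^{-1}(R_k+1)e^{-\alpha r_0/2}\le2t
\]
for large $\alpha$, and in particular $|c_k|\le3/2$.

Given the past, the next positions are independent Gaussians. On $A_k$, at least $\pi_kN$ particles lie in $[2,3]$. Their next positions have means in $[-3,3]$ and standard deviations in $[s/2,9s/2]$. Each therefore lands in any given interval with probability at least some constant $\pi_*>0$. Also, $N^{-1}\sum_i|X^i_{k+1}|$ has conditional mean at most $(1+s)(R_k+2)$ and conditional variance at most $4s^2Y_k^2/N$. Chebyshev's inequality completes the induction with $\pi_{k+1}:=\pi_*\pi_k/2$ and $R_{k+1}:=(1+s)(R_k+2)+1$. By the Cauchy--Schwarz inequality, $\EE[(Y_k+1)^2\mathbf 1_{A_k^c}]\to0$. Since $t$ was arbitrary, \eqref{track} follows.

Let $e_k:=(\EE\|\bM_k-\bx^*\|^2)^{1/2}$, so that $e_0\le2$. By \eqref{track} and the contraction property,
\[
e_{k+1}\le(1-\nu/2)e_k+o(1),\qquad(\EE\|\bc_K-\bx^*\|^2)^{1/2}\le e_K+o(1).
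\]
Choosing first $K$ and then $N_0,\alpha_0$ makes the error as small as desired. The regret bound follows because $h$ is $\Gamma$-Lipschitz and $\mc R$ is bounded and uniformly continuous.
\end{proof}

\section{Illustrative examples}\label{sec4}

\subsection{A Rastrigin-type cost}

The one-dimensional experiments of \cite{CHQ} add an oscillatory term to a quadratic cost. With the same oscillatory term, consider
\[
F(x,h)=\tfrac12(5x-h)^2+x^2+10(1-\cos10x),\qquad |x|\le1,\ |h|\le3,
\]
extended to $\R^2$ by projecting onto this rectangle. Up to a function of $h$, the cost is $\frac{27}2(x-z)^2+10(1-\cos10x)$ with $z=5h/27$.

For $0\le z<\pi/10$, reflection about $0$ and $\pi/10$ shows that the global minimizer lies in $[0,\pi/10]$. It solves $z=x+\frac{100}{27}\sin10x$. The right-hand side is concave on that interval and is at least $\pi/10$ on $[0.01,\pi/10]$. The minimizer thus lies in $[0,0.01]$, where the right-hand side has derivative greater than $37.5$. By symmetry and periodicity, the best response stays within $0.01$ of the multiple of $\pi/5$ nearest to $z$, and it jumps at $h=\pm27\pi/50$.

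After extending the branches by constants, \ref{A2} holds with $J=3$, $L=1/200$ and $\Delta=0.6$. Assumptions \ref{A1} and \ref{A3} follow by compactness. Theorem \ref{main} applies whenever $\gamma_1>0$ and $\Gamma\le4$. For instance, take $\gamma_p=g/\sqrt{p!}$ for $p\ge1$, so that $\xi(t)=1+g^2(e^t-1)$. Corollary \ref{tight}(ii) then applies for every sufficiently small $g>0$.

\subsection{Binary decisions}

Let $F(x,h)=\min\{1,\dist(x,\{-1,1\})\}-\frac14[x]\tanh h$. The best response is the sign of $h$, so $J=2$ and $L=0$. No smallness of $\Gamma$ is needed. With only $\gamma_0$ and $\gamma_1$ nonzero, the equilibrium conditions are those of the Sherrington--Kirkpatrick game \cite{GBB,CG} with independent couplings and random private fields. For small fixed $\eps$, finding an $\eps$-NE takes $\Theta(M^2)$ queries. Adding interactions up to degree $p$, however weak, raises this to $\Theta(M^{p+1})$ at a suitably smaller accuracy.

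\section{Conclusion}

For the weakly coupled Gaussian games studied here, continuity of the best response decides the query complexity. With one Lipschitz branch, CBO needs a number of cost evaluations that is linear in the number of players. With a jump between separated wells, every algorithm needs, up to a constant, as many queries as there are interaction coefficients of any given degree present in the game. A Lipschitz condition of the kind used in \cite{CHQ} therefore cannot simply be removed from a many-player efficiency guarantee, even on average and even if the algorithm is changed.

The accuracy $\eps_0$ in Theorem \ref{main} depends on the degree and on the coupling, and we have not optimized it. The proof also uses the independence of the fields of different players. Games with correlated, reciprocal interactions remain open.

\begin{thebibliography}{99}\small
\bibitem{ALS} E. Abbe, S. Li and A. Sly, Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron, \emph{FOCS}, 2021.
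\bibitem{AR} A. Andoni and I. Razenshteyn, Optimal data-dependent hashing for approximate near neighbors, \emph{STOC}, 2015.
\bibitem{AS} Y. Azrieli and E. Shmaya, Lipschitz games, \emph{Math. Oper. Res.} 38 (2013).
\bibitem{Bab} Y. Babichenko, Query complexity of approximate Nash equilibria, \emph{J. ACM} 63 (2016).
\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.
\bibitem{Bol} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Comm. Math. Phys.} 325 (2014).
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, \emph{COLT}, 2020.
\bibitem{CG} D. Chan and T. Galla, Complex dynamics in the Sherrington--Kirkpatrick game, arXiv:2607.02422.
\bibitem{CHQ} E. Chenchene, H. Huang and J. Qiu, A consensus-based algorithm for non-convex multiplayer games, arXiv:2311.08270.
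\bibitem{FKR} M. Fornasier, T. Klock and K. Riedl, Consensus-based optimization methods converge globally, \emph{SIAM J. Optim.} 34 (2024).
\bibitem{GF} T. Galla and J. D. Farmer, Complex dynamics in learning complicated games, \emph{PNAS} 110 (2013).
\bibitem{Gam} D. Gamarnik, The overlap gap property: a topological barrier to optimizing over random structures, \emph{PNAS} 118 (2021).
\bibitem{GBB} J. Garnier-Brun, M. Benzaquen and J.-P. Bouchaud, Unlearnable games and ``satisficing'' decisions: a simple model for a complex world, arXiv:2312.12252.
\bibitem{GK} P. W. Goldberg and M. Katzman, Lower bounds for the query complexity of equilibria in Lipschitz games, \emph{SAGT}, 2021.
\bibitem{GRY} H. Gutfreund, J. D. Reger and A. P. Young, The nature of attractors in an asymmetric spin glass with deterministic dynamics, \emph{J. Phys. A} 21 (1988).
\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, \emph{J. Complexity} 5 (1989).
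\bibitem{HS} B. Huang and M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.
\bibitem{HW} H. Huang and J. Warnett, Well-posedness and mean-field limit estimate of a consensus-based algorithm for multiplayer games, arXiv:2505.13632.
\bibitem{Mau} B. Maurey, Some deviation inequalities, \emph{Geom. Funct. Anal.} 1 (1991).
\bibitem{PX} W. Perkins and C. Xu, Frozen 1-RSB structure of the symmetric Ising perceptron, \emph{STOC}, 2021.
\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse and S. Martin, A consensus-based model for global optimization and its mean-field limit, \emph{Math. Models Methods Appl. Sci.} 27 (2017).
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, \emph{STOC}, 2018.
\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{reg}]
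Let $G^{(p)}$ be the tensor of order $p+1$ formed by the entries of degree $p$. Let $|G^{(p)}|_{\rm inj}$ be the supremum of $G^{(p)}\cdot(u_0\otimes\dots\otimes u_p)$ over Euclidean unit vectors. Call an array regular if $|G^{(p)}|_{\rm inj}\le2(p+1)\sqrt M$ for all $p\ge0$. This defines a closed, convex, symmetric set, and setting a row to zero does not increase any of these norms.

For a regular array, the part of degree $p$ of the field has norm at most $2(p+1)\gamma_p$ on $\Omega$, and Lipschitz constant at most $2p(p+1)\gamma_p$. Summing over $p$ gives (a).

For unit vectors, $|\bigotimes_iu_i-\bigotimes_iu_i'|^2\le\sum_i|u_i-u_i'|^2$. The Sudakov--Fernique inequality therefore gives $\EE|G^{(p)}|_{\rm inj}\le(p+1)\sqrt M$. By Gaussian concentration, the bound for degree $p$ fails with probability at most $e^{-(p+1)^2M/2}$. These probabilities sum to at most $2e^{-M/2}$, which proves (b) for $G$. By the Borel--Cantelli lemma, they also show that \eqref{field} converges uniformly almost surely. Each of $G^\circ$ and $Q\widetilde G$ becomes a standard Gaussian array after adding an independent centered Gaussian array. By Anderson's inequality \cite{Bog}, such an addition cannot increase the probability of a closed, convex, symmetric set. This proves the rest of (b).

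For fixed $\bx\in\Omega$, the entries of $h(\bx)-H(\bx)$ are independent centered Gaussians of variance at most $\Gamma^2/M$, by \eqref{feat}. Hence $\PP(\|h(\bx)-H(\bx)\|>t/2)\le e^{-cM^2}$ for large $M$. Take a union bound over a $t/(4\Gamma)$-net of $\Omega$ with $e^{O(M)}$ points. If $G$ and $G^\circ$ are regular, then $h-H$ is $2\Gamma$-Lipschitz, and (c) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pattern}]
Fix $t>0$. Outside a rare event, $G$ is regular and $\sup_\Omega\|h-H\|\le t$. Let $\bx$ be a weak $\eps_0$-NE and $\by:=[\bx]$, so that $h(\by)=h(\bx)$. The branches take values in $[-1,1]$, and hence $D(y_m,h_m(\by))\le\min\{2,D(x_m,h_m(\bx))\}$. By \ref{A3} and Markov's inequality, the vector with entries $D(y_m,h_m(\by))$ has norm at most $t$ if $\eps_0$ is small enough.

Let $a_m$ attain the minimum in the definition of $D(y_m,h_m(\by))$. Then
\[
\|\by-\varphi_{\ba}(H(\by))\|\le(1+L)t,\qquad\dist(H(\by),I_{\ba})\le2t .
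\]
The contraction property gives $\|\by-\bx(\ba,H)\|\le2(1+L)t$, and so $\Phi(\ba,H)\le2t+2\Gamma(1+L)t$. Both bounds are at most $\eps$ for small $t$.
\end{proof}

\end{document}
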